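# THE PROBABILISTIC GREEDY HEURISTIC FOR SATISFIABILITY IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic greedy heuristic of Kohli and Krishnamurti attains, on average, $\frac23$ of the optimal for maximum satisfiability. When an adversary orders the variables, no online procedure that is not told the clause lengths can guarantee more. It is shown here that a uniformly random order raises the guarantee of the heuristic to $\frac57>0.714$ on every weighted instance, and that no ordering rule raises it to $0.7263$. For monotone submodular objectives, random order gives at least $0.6675$. These appear to be the first bounds above $\frac23$ for random-order online procedures that do not see clause lengths. They do not exceed the bounds known for algorithms with more information. For monotone bisubmodular objectives, $\frac23$ is shown to be the best ratio attainable with subexponentially many value queries.

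**Key words.** satisfiability, probabilistic heuristics, random order, online algorithms, submodular functions

**AMS subject classifications.** 68Q25, 68W20, 68W27

## 1. Introduction

This paper studies how the order of the variables affects the probabilistic greedy heuristic for maximum satisfiability (Msat). The heuristic sets one variable at a time, choosing each value with probability proportional to the weight of the clauses it would newly satisfy. Kohli and Krishnamurti [11, Theorem 4] take the most frequently occurring variable first and prove a tight bound of $\frac23$ on the average performance ratio. We keep their choice probabilities and change only the order.

Better ratios have since been obtained by using more information. Poloczek, Schnitger, Williamson, and van Zuylen [16] and Buchbinder, Feldman, Naor, and Schwartz [5] give greedy algorithms with ratio $\frac34$. These need to know whether the current variable is the last one of a clause. Lalani [13] shows that $\frac34$ cannot be improved in adversarial order, even with full clause information. Semidefinite programming gives $0.7968$ (Avidor, Berkovitch, and Zwick [1]) and, recently, $\frac56$ (Deng [8]). Brakensiek, Huang, Potechin, and Zwick [3] rule out $0.8734$, assuming the unique games conjecture and $\mathrm P\ne\mathrm{NP}$.

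The natural setting for the heuristic is more restrictive. Variables arrive online, and each reveals only the names and weights of the clauses containing its two literals (Pena and Borodin [15] compare the input models). Azar, Gamzu, and Roth [2] prove that $\frac23$ is optimal here in adversarial order. They also attain $\frac23$ when the objective is a monotone submodular function of the satisfied clauses. Dobzinski and Schapira [9] obtain the same ratio for allocating items between two submodular bidders. Iwata, Tanigawa, and Yoshida [10] extend it to monotone bisubmodular functions, for which they prove an upper bound of $\frac34$.

Random order is known to help other greedy procedures. The closest result is that of Costello, Shapira, and Tetali [7]. They show that it improves, by a small constant, the ratio $\frac23$ of Johnson's algorithm (Chen, Friesen, and Zheng [6]). That algorithm weights clauses by their lengths. For submodular welfare with many bidders, random order improves the greedy ratio from $\frac12$ to $0.5052$ (Korula, Mirrokni, and Zadimoghaddam [12]) and to $0.5096$ (Buchbinder, Feldman, Filmus, and Garg [4]). We know of no earlier random-order bound above $\frac23$, for any procedure, in the setting of [2].

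We obtain three results.

1. In random order, the average performance ratio of the heuristic is at least $\frac57$ on every instance of Msat. This is within $0.012$ of the most that any ordering rule can guarantee.
2. In random order, the ratio is at least $0.6675$ for every monotone submodular objective.
3. For monotone bisubmodular objectives, no algorithm improves on $\frac23$ by a constant without exponentially many queries. This closes the gap left in [10], and it shows that the first two results need more than the properties behind the original proof.

The improvement for Msat is thus within the setting of [2] with random arrivals. We do not improve the ratio $\frac34$ of [5], [16] or the ratio $\frac56$ of [8].

Section 2 defines the problem and the heuristic. Section 3 derives the lower and upper bounds for Msat. Sections 4 and 5 treat submodular and bisubmodular objectives.

## 2. The Msat problem

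An instance consists of $k$ variables and a list of clauses with nonnegative weights. The literals of variable $j$ are $u_j$ (positive) and $\bar u_j$ (negative), and no clause contains both. We seek a truth assignment that maximizes the weight of the satisfied clauses. Let $m$ be the optimal value and $f$ the value found by the heuristic.

A clause is *open* if no literal selected so far satisfies it. The *gain* of a literal is the total weight of the open clauses containing it. The heuristic is as follows.

*Initialization.* Give the variables independent arrival times, uniform on $[0,1]$.

*Recursion.* Let $j$ be the next variable to arrive, and let $x$ and $y$ be the gains of $u_j$ and $\bar u_j$. Select $u_j$ with probability $p=x/(x+y)$, and otherwise select $\bar u_j$. If $x=y=0$, take $p=\frac12$.

*Termination.* Stop when every variable has been assigned.

The times are used only through their order, so the heuristic runs in linear time. It treats the two literals alike. We may therefore assume that $u_1,\dots,u_k$ is an optimal solution.

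*Example 1.* Take the clause $u_2$ with weight $2$, and the clauses $\bar u_2+u_1$ and $\bar u_2+\bar u_1$ with weight $1$ each. Then $m=3$. The rule of [11] takes variable $2$ first and gives $E[f]=\frac52$. The opposite order gives $E[f]=\frac83$, so a random order gives $\frac{31}{12}$.

## 3. The probabilistic greedy heuristic in random order

At every step,
$$py=(1-p)x. \tag{1}$$
We use this identity to move cost between clauses, at a rate that depends on both $p$ and the time. Let
$$\alpha(t)=0.87+0.68t,\qquad \beta(t)=0.38-0.18t.$$
When variable $j$ arrives at time $t$, put $\gamma=\alpha(t)(1-p)-\beta(t)p$. Before the selection is made, charge $\gamma p$ to every open clause containing $\bar u_j$, and charge $-\gamma(1-p)$ to every open clause containing $u_j$.

The *cost* of a clause is the sum of its charges, plus $1$ if it is unsatisfied at the end. By (1), the weighted sum of the charges at each step is zero. Hence the weighted sum of the costs is the weight left unsatisfied.

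We bound the expected cost of each clause separately, beginning with a single step. Define
$$N_t(w)=\frac{(w+\alpha(t))^2}{5+2t},\qquad P_t(w)=\frac{(w+\beta(t))^2}{5+2t}.$$

**LEMMA 1.** *Suppose a variable of an open clause arrives at time $t$. Suppose that, if the clause stays open, its expected further cost is at most $w\ge0$. Then its expected cost from this step onward is at most $N_t(w)$. It is at most $P_t(w)$ if the variable occurs positively in the clause.*

*Proof.* Note that $4(\alpha+\beta)=5+2t$. For a negative occurrence, the clause stays open with probability $p$. Its expected cost is then at most
$$p(w+\gamma)=p\bigl(w+\alpha-(\alpha+\beta)p\bigr)\le N_t(w).$$
For a positive occurrence, it is at most
$$(1-p)(w-\gamma)=(1-p)\bigl(w+\beta-(\alpha+\beta)(1-p)\bigr)\le P_t(w).$$
Finally, $P_t(w)\le N_t(w)$ because $0<\beta<\alpha$. □

These bounds hold for every value of $p$, so no independence between the steps is needed.

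The square of an affine function divided by a positive affine function is convex. Thus $N_t(w(t))$ and $P_t(w(t))$ are convex in $t$ whenever $w(t)$ is affine. Let $Z_s$ denote the minimum of $s$ independent uniform variables on $[0,1]$. Given the history up to time $t$, the first arrival among $s$ specified unassigned variables occurs at a time distributed as $t+(1-t)Z_s$. Independently of that time, each of the $s$ variables is equally likely to be first.

**LEMMA 2.** *If $h$ is convex on $[0,1]$, then*
$$E[h(t+(1-t)Z_s)]\le(1-t)E[h(Z_s)]+t\,h(1), \tag{2}$$
$$E[h(Z_s)]\le\frac{s\,h(0)+h(1)}{s+1}, \tag{3}$$
$$E[h(Z_1)]\le\frac{h(0)+2h(\frac12)+h(1)}4,\qquad E[h(Z_2)]\le\frac{5h(0)+6h(\frac12)+h(1)}{12}. \tag{4}$$

*Proof.* Inequality (2) is convexity. For (3), bound $h$ by its chord and use $E[Z_s]=1/(s+1)$. For (4), bound $h$ by its chords on $[0,\frac12]$ and $[\frac12,1]$, and integrate against the densities $1$ and $2(1-z)$. □

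We next fix the constants of the induction. For $r\le5$, let $b_r,c_r,d_r$ be as in Fig. 1. For $r\ge6$, let
$$b_r=\min\{0.445+0.018r,\ 0.8\},\qquad c_r=0.412,\qquad d_r=0.8.$$

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $b_r$ | 0.206 | 0.312 | 0.386 | 0.441 | 0.483 | 0.516 | 0.553 |
| $c_r$ | 1 | 0.815 | 0.672 | 0.568 | 0.500 | 0.447 | 0.412 |
| $d_r$ | 1 | 0.929 | 0.878 | 0.843 | 0.819 | 0.802 | 0.800 |

FIG. 1. *Constants for Lemmas 3 and 4.*

**LEMMA 3.** *For $r\ge1$,*
$$N_1(d_{r-1})\le d_r, \tag{5}$$
$$rN_0(c_{r-1})+d_r\le(r+1)c_r, \tag{6}$$
$$rN_1(b_{r-1})+P_1(d_r)\le(r+1)b_r. \tag{7}$$
*For $r\ge2$,*
$$rN_0(\tfrac27)+P_0(c_r)+b_r\le\tfrac27(r+2). \tag{8}$$

*Proof.* The functions involved are
$$N_0(w)=\frac{(w+0.87)^2}5,\quad P_0(w)=\frac{(w+0.38)^2}5,\quad N_1(w)=\frac{(w+1.55)^2}7,\quad P_1(w)=\frac{(w+0.2)^2}7.$$
As $N_0(\frac27)<0.2672$, inequality (8) follows from
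$$P_0(c_r)+b_r\le0.571+0.0185r. \tag{9}$$
Figure 2 verifies (5)–(7) and (9) for $r\le6$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| (5) | 0.9290 | 0.8780 | 0.8422 | 0.8181 | 0.8018 | 0.7903 |
| (6) | 1.6284 | 2.0137 | 2.2697 | 2.4964 | 2.6789 | 2.8814 |
| (7) | 0.6226 | 1.1566 | 1.7618 | 2.4136 | 3.0957 | 3.8015 |
| (9) | | 0.6074 | 0.6208 | 0.6379 | 0.6528 | 0.6785 |

FIG. 2. *Left sides of the inequalities, rounded upward.*

Now let $r\ge7$. Inequality (5) holds because $N_1(0.8)<0.79$. Inequality (6) holds because $N_0(0.412)<0.33$ and $0.33r+0.8\le0.412(r+1)$. Inequality (9) holds because $P_0(0.412)<0.126$.

If $r\ge20$, then $b_r=0.8$, and (7) follows from $N_1(0.8)<0.8$ and $P_1(0.8)=\frac17$. For $7\le r\le19$, seven times the right side of (7) minus seven times the left side is
$$2.115-0.667529r+0.054828r^2-0.000324r^3.$$
This exceeds $0.017$ at $r=7$. Its derivative is concave and is positive at $7$ and at $19$, so it increases throughout the interval. □

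Define the affine functions
$$L_r(t)=(1-t)c_r+t\,d_r,\qquad M_r(t)=\tfrac27(1-t)+t\,b_r.$$

**LEMMA 4.** *Condition on the history up to time $t$, and consider an open clause.*

(i) *If it has $r$ unassigned variables, its expected further cost is at most $L_r(t)$.*

(ii) *If it has $r+1$ unassigned variables, at least one of which occurs positively, its expected further cost is at most $M_r(t)$.*

*Proof.* We use induction on $r$.

*Base case.* Let $r=0$. In (i), the further cost is $1=L_0(t)$. In (ii), Lemma 1 bounds the expected cost by $h(\tau)=P_\tau(1)$ when the variable arrives at time $\tau$. Here
$$h(0)=0.38088,\qquad h(\tfrac12)=0.27735,\qquad h(1)<0.206=b_0.$$
By (4), $E[h(Z_1)]<0.2854<\frac27$. The claim follows from (2).

*Induction hypothesis.* Both statements hold for $r-1$, at all times and for all histories.

*Induction step.* Let $\tau$ be the time at which the next variable of the clause arrives.

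For (i), Lemma 1 and the hypothesis give the bound $h(\tau)=N_\tau(L_{r-1}(\tau))$. By (5), $h(1)\le d_r$. By (3) and (6), $E[h(Z_r)]\le c_r$. Hence (2) proves (i).

For (ii), mark one unassigned variable that occurs positively. With probability $1/(r+1)$ it arrives first, and (i) bounds the cost that may follow. Otherwise the marked variable stays unassigned, and the hypothesis applies. By Lemma 1, the expected cost given $\tau$ is at most
$$h(\tau)=\frac{rN_\tau(M_{r-1}(\tau))+P_\tau(L_r(\tau))}{r+1}.$$
This function is convex, and $h(1)\le b_r$ by (7). By (2), it remains to show that $E[h(Z_{r+1})]\le\frac27$.

For $r\ge2$, this follows from (3) and (8). For $r=1$, substitution gives
$$h(0)<0.2764,\qquad h(\tfrac12)<0.2892,\qquad h(1)<0.3113.$$
By (4), $E[h(Z_2)]<3.4285/12<\frac27$. □

**THEOREM 1.** *In uniformly random order, $E[f]\ge\frac57m$ for every instance of Msat.*

*Proof.* Let $W$ be the total weight, and apply Lemma 4 at $t=0$. The clauses containing a positive literal have total weight $m$, and each has expected cost at most $\frac27$. Every other clause has expected cost at most $1$. The weighted sum of the costs is $W-f$, so
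$$W-E[f]\le\tfrac27m+(W-m).$$
Thus $E[f]\ge\frac57m$. □

Little more can be gained from the order. An *ordering rule* is any rule, possibly randomized, that chooses the next variable from the whole instance and the selections made so far.

**THEOREM 2.** *There are satisfiable instances of Msat on which, under every ordering rule, $E[f]/m$ tends, as $k\to\infty$, to*
$$1-(\sqrt2-1)e^{1-\sqrt2}=0.72626\ldots.$$

*Proof.* For each variable $i$ and each set $J$ of other variables, take the clause $u_i+\sum_{j\in J}\bar u_j$ with weight $k^{-|J|}$. Put $z=1+1/k$. Setting every variable true satisfies all clauses, and $m=kz^{k-1}$.

Suppose $A$ variables have been set true and $B$ false. The clause indexed by $(i,J)$ is open exactly when $i$ has not been set true and no member of $J$ has been set false. Hence, for every unassigned variable,
$$x=z^{k-B-1},\qquad y=\frac{(k-A-B-1)z^{k-B-2}+Bz^{k-B-1}}k.$$
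Thus $y/x=1-A/k+O(1/k)$ and $p=1/(2-A/k)+O(1/k)$, whichever variable is chosen.

Let $\psi(a)=2a-a^2/2$. In one step, $\psi(A/k)$ increases by at most $2/k$, and the conditional mean of the increase is $1/k+O(1/k^2)$. Its final value is therefore $1+O(1/k)$ plus a martingale sum of variance at most $4/k$.

The function $\psi$ is increasing on $[0,1]$, and $\psi(2-\sqrt2)=1$. Hence the final value of $A/k$ tends in probability to $2-\sqrt2$. The unsatisfied fraction of the weight is $Bz^A/(kz^{k-1})$, which tends in probability to $(\sqrt2-1)e^{1-\sqrt2}$. This fraction is bounded, so its mean has the same limit. □

## 4. Submodular objectives

Let $\phi$ be a function on sets of literals with $\phi(\emptyset)=0$, and write $\phi(\ell\mid S)=\phi(S\cup\{\ell\})-\phi(S)$. Assume that $\phi$ is *monotone submodular*: these gains are nonnegative and do not increase as $S$ grows. We seek a truth assignment maximizing $\phi$. This includes the problem of [2] and the two-bidder case of [9]. The heuristic is unchanged, with gains measured by $\phi$.

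Scale $\phi$ so that $m=1$. Let $S_t$ be the set of literals selected by time $t$, and let $O_t$ consist of the literals $u_j$ of the variables not yet assigned. For a step with gains $x$ and $y$, put
$$g=\frac{x^2+y^2}{x+y},\qquad \delta=\frac{(x-y)^2}{x+y},$$
both being zero if $x=y=0$. Thus $g$ is the expected gain of the step. Let $D(t)$ be the expected sum of $\delta$ over the steps up to time $t$, and define
$$F(t)=E[\phi(S_t)],\qquad H(t)=E[\phi(S_t\cup O_t)],\qquad \Phi(t)=H(t)+\tfrac12F(t).$$
Then $\Phi(0)=1$ and $\Phi(1)=\frac32E[f]$. The first lemma is the usual argument for the bound $\frac23$ (compare [5], [10]), with its slack retained.

**LEMMA 5.** *$\Phi$ is nondecreasing, and $\Phi(t)\ge1+\frac12D(t)$.*

*Proof.* Selecting $u_j$ leaves $S_t\cup O_t$ unchanged. Selecting $\bar u_j$ lowers its value by at most $x$. The expected decrease is therefore at most $xy/(x+y)=(g-\delta)/2$. Hence $\Phi-\frac12D$ is nondecreasing, and so is $D$. □

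**LEMMA 6.** $F(\frac34)+2D(\frac34)\ge0.573$.

*Proof.* If $x+y>0$, put $\rho=(x-y)/(x+y)$. Then
$$g+2\delta-0.95x=\tfrac12(x+y)(5\rho^2-0.95\rho+0.05)\ge0.$$
At time $t$, each unassigned variable arrives at rate $1/(1-t)$. By submodularity, the gains $x$ of these variables sum to at least $\phi(S_t\cup O_t)-\phi(S_t)$.

Let $K=F+2D$, which is a polynomial in $t$. Lemma 5 gives $H-F\ge1-\frac32K$, so
$$K'(t)\ge\frac{0.95\,\bigl(1-\frac32K(t)\bigr)}{1-t}.$$
As $K(0)=0$, it follows that $1-\frac32K(t)\le(1-t)^{1.425}$. At $t=\frac34$, the right side is less than $0.14$. □

When $D$ is small, the heuristic behaves nearly like random search. The next lemma makes use of this. It is the only place where $\phi$ is evaluated on sets containing both literals of a variable.

**LEMMA 7.** *At $t=\frac34$, $H\ge0.4+0.6F-0.8\sqrt{DF/2}$.*

*Proof.* Write $S=S_{3/4}$ and $O=O_{3/4}$. Implement the selections with independent uniform numbers $\xi_j$, selecting $u_j$ when $\xi_j\le p$. For each variable that has arrived, let the set $R$ contain $u_j$ if $\xi_j\le\frac12$, and $\bar u_j$ otherwise. In $R$, the variables are independently unassigned, true, or false, with probabilities $\frac14,\frac38,\frac38$.

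Let $X_j$ consist of the literals of $R$ belonging to variables other than $j$, together with those $u_i\in O$ for which $i<j$. The set $X_j$ is independent of the state of variable $j$ in $R$. Put $\Gamma=\sum_jE[\phi(u_j\mid X_j)]$. Adding the members of $O$ to $R$ in increasing order gives
$$E[\phi(R\cup O)]-E[\phi(R)]=\tfrac14\Gamma.$$
Next add $u_j$ for every $j$ with $\bar u_j\in R$. The resulting set contains the optimal solution. Since $X_j\subseteq R\cup O$, submodularity gives
$$1\le E[\phi(R\cup O)]+\tfrac38\Gamma.$$
Eliminating $\Gamma$,
$$E[\phi(R\cup O)]\ge0.4+0.6E[\phi(R)]. \tag{10}$$

Let $\Delta_1$ and $\Delta_2$ be the expected sums of the gains of the literals in $R\setminus S$ and $S\setminus R$, respectively. Here each gain is the one seen by the heuristic when the variable arrives. By monotonicity and submodularity,
$$H\ge E[\phi(R\cup O)]-\Delta_1,\qquad E[\phi(R)]\ge E[\phi(R\cap S)]\ge F-\Delta_2. \tag{11}$$

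At a step, $R$ and $S$ disagree with probability $|p-\frac12|$, and then $S$ receives the literal of larger gain. Hence $\Delta_1\le\Delta_2$. The step contributes $\frac12|x-y|$ to $\Delta_1+\Delta_2$, and this is at most $\sqrt{\delta g/2}$ because $x+y\le2g$. By the Cauchy–Schwarz inequality,
$$\Delta_1+0.6\Delta_2\le0.8(\Delta_1+\Delta_2)\le0.8\sqrt{DF/2}.$$
Combining this with (10) and (11) proves the lemma. □

**THEOREM 3.** *In uniformly random order, $E[f]\ge0.6675\,m$ for every monotone submodular objective with $\phi(\emptyset)=0$.*

*Proof.* As $E[f]=\frac23\Phi(1)\ge\frac23\Phi(\frac34)$, it suffices to show that $\Phi(\frac34)\ge1+\frac1{800}$. If $D(\frac34)\ge\frac1{400}$, this follows from Lemma 5. Otherwise, $F=F(\frac34)\ge0.568$ by Lemma 6, and Lemma 7 gives
$$\Phi(\tfrac34)\ge0.4+1.1F-0.8\sqrt{F/800}.$$
The right side is increasing for $F\ge0.568$, and it exceeds $1.003$ at $F=0.568$. □

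## 5. Bisubmodular objectives

Now let each variable take one of $q\ge2$ values, and let $\phi$ be defined only on partial assignments, with $\phi(\emptyset)=0$. Suppose that the gain from giving an unassigned variable a value is nonnegative, and does not increase as other variables are assigned. These are the *monotone $q$-submodular* functions (Ward and Živný [17]). They are called *bisubmodular* when $q=2$.

For $q=2$, Lemma 5 remains valid, so the heuristic attains $\frac23$. For general $q$, Iwata, Tanigawa, and Yoshida [10] attain $q/(2q-1)$. They also show that exceeding $(q+1)/(2q)$ by a constant requires exponentially many evaluations of $\phi$. Theorem 4 lowers the second threshold to the first. The device of hiding a random assignment from all likely queries is taken from Mirrokni, Schapira, and Vondrák [14] and from [10]. The improvement comes from the choice of the function.

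**THEOREM 4.** *Let $0<\eta<1$. For every randomized algorithm that evaluates the objective at most $Q$ times, there is a monotone $q$-submodular objective on $k$ variables for which its average performance ratio is at most*
$$\frac{q}{(2q-1)(1-\eta)}+(Q+1)e^{-\eta^2k/2}.$$

*Proof.* Put $\theta=(q-1)/q$ and $G(t)=\int_0^t(1-s)^\theta\,ds$, so that $G(1)=q/(2q-1)$. Fix a complete assignment $\sigma$. Suppose a partial assignment $S$ agrees with $\sigma$ on $ak$ assigned variables and disagrees on $bk$. Put
$$t=a+b,\qquad \tau=\min\{t,\ b/\theta+\eta\},$$
and define
$$\phi_\sigma(S)=\Psi(a,b)=G(\tau)+(t-\tau)G'(\tau).$$

We first check that $\phi_\sigma$ is monotone $q$-submodular. The function $\Psi$ is continuous. For $t<1$, both in the region $\tau=t$ and in the region $\tau<t$,
$$\frac{\partial\Psi}{\partial a}=(1-\tau)^\theta,\qquad \frac{\partial\Psi}{\partial b}=(1-t)(1-\tau)^{\theta-1}.$$
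These derivatives are nonnegative and continuous. The first is nonincreasing in $a$ and $b$, since $\tau$ is nondecreasing. Where $\tau=t$, the second equals the first. Where $\tau<t$, the second decreases in $a$, and its logarithmic derivative in $b$ is
$$-\frac1{1-t}+\frac{1-\theta}{\theta(1-\tau)}\le0,$$
because $\theta\ge\frac12$. Each gain of $\phi_\sigma$ is the integral of one of the two derivatives along a segment of length $1/k$. The gains are therefore nonnegative and nonincreasing, as required. Also,
$$m\ge\Psi(1,0)=G(\eta)+(1-\eta)G'(\eta)\ge G'(\eta)\ge1-\eta.$$

Now choose $\sigma$ uniformly at random. For fixed $S$, the number $bk$ is a sum of $tk$ independent indicators, each with mean $\theta$. We have $\phi_\sigma(S)=G(t)$ unless $b<\theta(t-\eta)$. By Hoeffding's inequality, this exception has probability at most $e^{-2\theta^2\eta^2k}\le e^{-\eta^2k/2}$.

Fix the random bits of the algorithm, and run it on the function $S\mapsto G(t)$, which does not depend on $\sigma$. Except with probability $(Q+1)e^{-\eta^2k/2}$, the function $\phi_\sigma$ agrees with this function on all the queries and on the output. In that event, the run on $\phi_\sigma$ is the same run, and its ratio is at most $G(1)/(1-\eta)$. Otherwise its ratio is at most $1$. The stated bound therefore holds on average over $\sigma$ and the random bits, and hence for some $\sigma$. □

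## 6. Conclusion

The ratio $\frac23$ of the probabilistic greedy heuristic has different causes for different objectives. For monotone bisubmodular functions, it is a limit on every algorithm making subexponentially many queries. For monotone submodular functions, and for Msat in particular, it is a consequence of the order. A random order lifts the guarantee for Msat to $\frac57$, with the same linear running time and no additional information.

Two questions remain. The exact random-order ratio for Msat lies between $\frac57$ and $0.7263$, and it is not known whether the instances of Theorem 2 are the worst. It is also open whether some other online procedure attains $\frac34$ in random order without seeing the clause lengths.

## REFERENCES

[1] A. AVIDOR, I. BERKOVITCH, AND U. ZWICK, *Improved approximation algorithms for MAX NAE-SAT and MAX SAT*, Proc. 3rd Workshop on Approximation and Online Algorithms, 2005.

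[2] Y. AZAR, I. GAMZU, AND R. ROTH, *Submodular Max-SAT*, Proc. 19th European Sympos. Algorithms, 2011.

[3] J. BRAKENSIEK, N. HUANG, A. POTECHIN, AND U. ZWICK, *No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP*, arXiv:2611.38240, 2026.

[4] N. BUCHBINDER, M. FELDMAN, Y. FILMUS, AND M. GARG, *Online submodular maximization: beating 1/2 made simple*, arXiv:1807.05529, 2018.

[5] N. BUCHBINDER, M. FELDMAN, J. NAOR, AND R. SCHWARTZ, *A tight linear time (1/2)-approximation for unconstrained submodular maximization*, SIAM J. Comput., 44 (2015).

[6] J. CHEN, D. K. FRIESEN, AND H. ZHENG, *Tight bound on Johnson's algorithm for maximum satisfiability*, J. Comput. System Sci., 58 (1999).

[7] K. P. COSTELLO, A. SHAPIRA, AND P. TETALI, *On randomizing two derandomized greedy algorithms*, J. Combinatorics, 1 (2010), pp. 265–283.

[8] B. DENG, *A 5/6-approximation algorithm for general weighted MAX-SAT*, arXiv:2612.14603, 2026.

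[9] S. DOBZINSKI AND M. SCHAPIRA, *An improved approximation algorithm for combinatorial auctions with submodular bidders*, Proc. 17th ACM–SIAM Sympos. Discrete Algorithms, 2006.

[10] S. IWATA, S. TANIGAWA, AND Y. YOSHIDA, *Improved approximation algorithms for k-submodular function maximization*, Proc. 27th ACM–SIAM Sympos. Discrete Algorithms, 2016.

[11] R. KOHLI AND R. KRISHNAMURTI, *Average performance of heuristics for satisfiability*, SIAM J. Discrete Math., 2 (1989), pp. 508–523.

[12] N. KORULA, V. MIRROKNI, AND M. ZADIMOGHADDAM, *Online submodular welfare maximization: greedy beats 1/2 in random order*, arXiv:1712.05450, 2017.

[13] A. K. LALANI, *Randomized online MAX-SAT cannot beat 3/4 even with full clause information*, arXiv:2612.03234, 2026.

[14] V. MIRROKNI, M. SCHAPIRA, AND J. VONDRÁK, *Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions*, Proc. 9th ACM Conf. Electronic Commerce, 2008.

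[15] N. PENA AND A. BORODIN, *On the limitations of deterministic de-randomizations for online bipartite matching and max-sat*, arXiv:1608.03182, 2016.

[16] M. POLOCZEK, G. SCHNITGER, D. P. WILLIAMSON, AND A. VAN ZUYLEN, *Greedy algorithms for the maximum satisfiability problem: simple algorithms and inapproximability bounds*, SIAM J. Comput., 46 (2017).

[17] J. WARD AND S. ŽIVNÝ, *Maximizing k-submodular functions and beyond*, ACM Trans. Algorithms, 12 (2016).
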